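# Polyadic Epistemic Syllogistic: A Decidable Fragment of First-Order Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic syllogistic of Li and Wang builds its terms from unary predicates by negation and knowledge operators. We show that syllogistic reasoning is decidable even when terms are built from predicates of any arity by arbitrary strings of quantifiers, negations, and operators of individual and common knowledge. This follows from an extension of Maslov's decidable class of Krom sentences to first-order epistemic logic without equality or function symbols. The extension puts no bound on the number of variables quantified into a modal context. Over constant-domain T, S4 and S5 models with at least two agents, its satisfiability problem is 2ExpTime-complete, and it is in ExpTime for any fixed number of variables. The same holds over KD and KD45 if the common belief operator is only prefixed, unnegated, to sentences. We also identify a polynomial-time case and show that five relaxations of the assumptions each lead to undecidability.

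## 1 Introduction

Aristotle's categorical sentences are limited in two ways: they contain only two terms, and these terms are monadic. First-order logic lifts both limits and loses decidability. In first-order modal logic (FOML), restoring monadicity does not help [12]. Neither does a restriction to two variables [10], and with common knowledge even recursive axiomatizability fails [21].

Li and Wang [13] proposed the syllogistic as a guide to well-behaved fragments of FOML. They axiomatized the sentences $\mathsf{All}(g_1,g_2)$ and $\mathsf{Some}(g_1,g_2)$ for terms built from unary predicates by $\neg$ and $\mathsf K_i$. They left for future work the *de dicto* readings, the computational questions, and the links with relational syllogistics and with fragments that bundle quantifiers and modalities.

In this paper we keep the limit of two terms and drop monadicity. Let $Sxy$ say that drug $y$ is safe for $x$, and let $Px$ say that $x$ is a patient. The following syllogism is valid over reflexive models:

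$$\frac{\mathsf{All}(Px,\ \exists y\,\mathsf K_1Sxy)\qquad \mathsf{All}(\mathsf K_1Sxy,\ \mathsf K_2\mathsf K_1Sxy)}{\mathsf{All}(Px,\ \exists y\,\mathsf K_2Sxy)}$$

Agent 1 knows a safe drug for each patient. Whenever she knows that a drug is safe for someone, agent 2 knows that she knows it. So agent 2 also knows a safe drug for each patient.

We prove that such inferences are decidable over T, S4 and S5, for all arities and all nestings of quantifiers and modalities, with *de dicto* prefixes and common knowledge. In fact we decide a larger language, a modal version of Maslov's class, and determine its complexity.

The modality-free ancestor of our result is Maslov's theorem [14]: satisfiability is decidable for equality-free relational $\exists^*\forall^*\exists^*$ sentences whose matrix is a conjunction of binary clauses. That problem is ExpTime-complete [7].

The main decidable fragments of FOML rest on other restrictions. *Monodic* fragments allow at most one free variable under a modality [22, 2]. *Bundled* fragments allow more [16, 9], but the basic $\exists x\mathsf K$ fragment is undecidable over S5 [20]. Some modal and temporal description logics admit modalized binary roles [3, 11], and [11] studies binary clauses between roles. In propositional modal logic, Krom fragments are studied in [5], and Hemaspaandra [8] observed that seriality reduces conflicts among disjunction-free formulas to conflicts between pairs.

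Our language is incomparable with the monodic and bundled fragments, which allow all Boolean connectives. We know of no earlier decidable fragment over multi-agent S5 that allows arbitrary quantifier alternation together with arbitrarily many free variables under a modality.

Section 2 fixes the semantics. Section 3 introduces the languages and states the main theorem. Section 4 proves the upper bounds, and Section 5 proves the lower bounds and the undecidability results. Section 6 lists open questions.

## 2 Preliminaries

Fix agents $1,\dots,n$. We use predicates of all arities, variables and constants, but neither equality nor function symbols.

**Definition 1 (Models).** A model $\mathcal M=(W,\{R_i\}_{i\le n},D,\rho)$ consists of a Kripke frame, a nonempty constant domain, and an interpretation of the predicates at each world. Constants are rigid. The operator $\mathsf K_i$ is the box of $R_i$, and $\mathsf C$ is the box of the reflexive transitive closure of $\bigcup_iR_i$. Their duals are $\widehat{\mathsf K}_i$ and $\widehat{\mathsf C}$.

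We consider five classes of models, according to the condition on each $R_i$:

- KD: serial;
- KD45: serial, transitive and Euclidean;
- T: reflexive;
- S4: reflexive and transitive;
- S5: an equivalence relation.

The last three are the *reflexive classes*.

The implication graph of a propositional 2-CNF has arrows $\neg l\to l'$ and $\neg l'\to l$ for each clause $l\vee l'$. Paths may have length zero.

**Lemma 2 (Binary Clauses).** *Let $\Phi$ be a finite 2-CNF.*

1. *$\Phi$ is satisfiable iff no literal has a path to its complement and back.*
2. *If $\Phi$ is satisfiable, a set $S$ of literals extends to a solution iff no path leads from a member of $S$ to the complement of a member of $S$.*

*Proof.* Item 1 is standard [4]. In item 2, necessity is clear. For sufficiency, make true all literals reachable from $S$. If $s\in S$ reached $l$ and $s'\in S$ reached $\neg l$, then $s$ would reach $\neg s'$. So this assignment is consistent, and it satisfies every clause that it touches. Copy the remaining values from any solution. ∎

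In particular, the restrictions of the solutions to a subset of the variables are again defined by a 2-CNF.

## 3 Polyadic Syllogistic and the Epistemic Maslov Class

**Definition 3 (Language $\mathsf L_{PES}$).** The terms and formulas of the polyadic epistemic syllogistic are

$$g::=P(\bar s)\mid\neg g\mid\forall x\,g\mid\mathsf K_ig\mid\mathsf Cg,$$

$$\psi::=\mathsf{All}(g,g)\mid\mathsf{Some}(g,g)\mid\mathsf K_i\psi\mid\widehat{\mathsf K}_i\psi\mid\mathsf C\psi\mid\widehat{\mathsf C}\psi,$$

where $\bar s$ is any tuple of variables and constants. We read $\mathsf{All}(g,h)$ as the universal closure of $g\to h$, and $\mathsf{Some}(g,h)$ as the existential closure of $g\wedge h$.

Inside terms, $\exists$, $\widehat{\mathsf K}_i$ and $\widehat{\mathsf C}$ are abbreviations. Double negations and vacuous quantifiers are always deleted.

The next language also lets several clauses share an existential witness, which may be an object or a world.

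**Definition 4 (Language $\mathsf L_{EM}$).** The *matrices* $\beta$ and *sentences* $\varphi$ of the epistemic Maslov class are

$$\beta::=g\vee g\mid\varphi\mid\beta\wedge\beta\mid\exists x\,\beta\mid\widehat{\mathsf K}_i\beta\mid\widehat{\mathsf C}\beta,\qquad\varphi::=\forall\beta\mid\mathsf K_i\varphi\mid\mathsf C\varphi .$$

Here $\forall\beta$ is the universal closure of $\beta$. It counts as a construction step even when $\beta$ is closed. The *width* of a sentence is its number of distinct variables.

We write $g\to h$ for $\neg g\vee h$, write $g$ for the matrix $g\vee g$, and omit $\forall$ before closed matrices. Thus sentences are closed under $\wedge$, $\widehat{\mathsf K}_i$ and $\widehat{\mathsf C}$.

The language $\mathsf L_{EM}$ contains $\mathsf L_{PES}$, and hence the languages of [13]. It also contains Maslov's class, once the leading existential variables are replaced by constants.

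Over a reflexive class, every sentence is called *admissible*. Over KD and KD45, a sentence is admissible if it has no $\mathsf C$ inside a term and no submatrix $\widehat{\mathsf C}\beta$.

**Theorem 5 (Main Theorem).** *Over each of the five classes, satisfiability of an admissible $\mathsf L_{EM}$-sentence of length $m$ and width at most $k$, where $k\ge1$, is decidable in time $2^{m^{O(k)}}$. For $n\ge2$ the problem is 2ExpTime-complete, and it is ExpTime-complete for each fixed $k\ge5$.*

Up to equivalence, $\mathsf L_{PES}$ is closed under negation. Therefore:

**Corollary 6.** *Entailment from finitely many premises in $\mathsf L_{PES}$ is decidable over T, S4 and S5.*

## 4 Decidability

We build models from finite pieces, in the spirit of the quasi-model method [22]. The difficulty is that a new object must be placed in every existing world and related there to all existing tuples. Likewise, a new world must decide all predicates on all existing objects. The Amalgamation Lemma shows that these choices can always be made.

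Fix one of the five classes and an admissible sentence $\varphi_0$ of length $m$ and width at most $k\le m$. We may assume that $\varphi_0$ contains a constant.

### 4.1 Labels and Networks

Let $\mathcal T$ be the least set that contains the terms of $\varphi_0$, is closed under subterms and negation, and contains each $\mathsf K_i\mathsf Cg$ along with $\mathsf Cg$. Let $\mathcal S$ consist of the subsentences of $\varphi_0$, together with all $\mathsf K_i\mathsf C\varphi$ for subsentences $\mathsf C\varphi$. Both sets have size $O(m)$.

A *name* is a constant of $\varphi_0$ or one of countably many new *parameters*. A *name set* is a finite set of names that includes the constants.

**Definition 7 (Ground Terms).** A ground term is a closed term $\mathsf Q_1z_1\cdots\mathsf Q_rz_r\,g\sigma$, where $r\geq 0$, $g\in\mathcal T$, and each $\mathsf Q_j$ is $\forall$ or $\exists$. The substitution $\sigma$ replaces, without capture, each free variable of $g$ by a name or by some $z_j$, and it uses every $z_j$. We ignore renamings of bound variables. A *clause* is an unordered disjunction of two ground terms.

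The letters $L,M$ range over ground terms. A ground term has at most $k$ parameters, and $r\le k$. So there are at most $|\mathcal T|\,2^{k+1}(|A|+k)^k$ ground terms over a name set $A$.

For a parameter $a$, we obtain $\forall a\,L$ by replacing $a$ with a new variable and binding it. If $a$ does not occur, $\forall a\,L$ is $L$. We define $\exists a\,L$ dually. Ground terms are closed under these two operations and under negation. If $\forall x\,h$, $\mathsf K_ih$ or $\mathsf Ch$ is a ground term, so is each $h[a/x]$ or $h$, respectively.

**Definition 8 (Label).** A label is a set $\Delta$ of clauses and members of $\mathcal S$ such that:

- **(L1)** $\Delta$ is invariant under permutations of the parameters.
- **(L2)** $\Delta$ contains $L\to L$, $\ \forall x\,h\to h[a/x]$, $\ \mathsf Ch\to h$ and $\mathsf Ch\to\mathsf K_i\mathsf Ch$, whenever the antecedent is a ground term and $a$ is a name. For a reflexive class it also contains each such $\mathsf K_ih\to h$.
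- **(L3)** If $L\to L'$ and $L'\to L''$ are in $\Delta$, so is $L\to L''$. If $L\to L'$ is in $\Delta$, so is $\forall a\,L\to\forall a\,L'$ for each parameter $a$.
- **(L4)** For no $L$ are both $L\to\neg L$ and $\neg L\to L$ in $\Delta$.
- **(L5)** If $\mathsf C\varphi\in\Delta$, then $\varphi$ and all $\mathsf K_i\mathsf C\varphi$ are in $\Delta$. For a reflexive class, $\mathsf K_i\varphi\in\Delta$ implies $\varphi\in\Delta$.

By contraposition, (L3) also yields $\exists a\,L\to\exists a\,L'$.

Let $X$ be a nonempty set of worlds in a model of our class. Write $\Delta(X)$ for the set of clauses and members of $\mathcal S$ that are true at all worlds of $X$, under all assignments of objects to the parameters. This is a label.

Next we record what passes along an accessibility edge. Let $\leadsto_i$ be the least relation on ground terms such that:

- $\mathsf K_ih\leadsto_ih$;
- $\mathsf K_ih\leadsto_i\mathsf K_ih$, for S4, S5 and KD45;
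- $\neg\mathsf K_ih\leadsto_i\neg\mathsf K_ih$, for S5 and KD45;
- if $L\leadsto_iM$, then $\forall a\,L\leadsto_i\forall a\,M$ and $\exists a\,L\leadsto_i\exists a\,M$.

If $L\leadsto_iM$ and $wR_iv$, then the truth of $L$ at $w$ implies that of $M$ at $v$, under any assignment. The last rule preserves this property because the domain is constant.

**Definition 9 (Compatibility).** We write $\Delta\rhd_i\Delta'$ if the following hold whenever $L\leadsto_iM$ and $L'\leadsto_iM'$, and for all $\mathsf K_i\varphi\in\mathcal S$.

- **(C1)** If $\neg M\vee\neg M'\in\Delta'$, then $\neg L\vee\neg L'\in\Delta$.
- **(C2)** If $L\vee L'\in\Delta$, then $M\vee M'\in\Delta'$.
- **(C3)** If $\mathsf K_i\varphi\in\Delta$, then $\varphi\in\Delta'$, and for S4, S5 and KD45 also $\mathsf K_i\varphi\in\Delta'$. For S5 and KD45, $\mathsf K_i\varphi\in\Delta'$ implies $\mathsf K_i\varphi\in\Delta$.

**Proposition 10.** *Let $X,Y$ be nonempty sets of worlds. If every world of $X$ has an $R_i$-successor in $Y$, and every world of $Y$ has an $R_i$-predecessor in $X$, then $\Delta(X)\rhd_i\Delta(Y)$.*

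*Proof.* If $L$ and $L'$ are both true at a world of $X$, then $M$ and $M'$ are both true at its successor in $Y$. This gives (C1). If $L\vee L'$ is true at a predecessor of a world of $Y$, then $M\vee M'$ is true at that world. This gives (C2). Condition (C3) follows in the same way from the frame conditions. ∎

**Definition 11 (Network).** A *skeleton* consists of a name set $A$ and a finite rooted tree. Each edge is directed away from the root and carries an agent. Each node $u$ carries a label $\Delta_u$, and $\Delta_u\rhd_i\Delta_v$ for each $i$-edge $(u,v)$.

The *constraints* of the skeleton form a 2-CNF. Its literals are the expressions $L@u$ with $L$ over $A$, and the complement of $L@u$ is $(\neg L)@u$. Its clauses are:

- $L@u\vee L'@u$, for each $L\vee L'\in\Delta_u$ over $A$;
- $L@u\to M@v$, for each $i$-edge $(u,v)$ and each pair $L\leadsto_iM$ over $A$.

A *network* is a skeleton together with a solution of its constraints. The *type* of $u$ is the set of all $L$ such that $L@u$ is true.

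An *extension* of a network adds nodes and names, and keeps the root, the old labels and the old truth values. Restricting a network to a smaller name set, or permuting its parameters, gives a network again.

### 4.2 Amalgamation

Paths below are paths in the implication graph of the constraints.

**Lemma 12 (Path Lemma).** *In any skeleton:*

1. *If there is a path from $L@u$ to $L'@u$, then $L\to L'\in\Delta_u$.*
2. *Applying $\forall a$ to every ground term of a path gives a path through the same nodes. So does applying $\exists a$.*

*Proof.* For item 1 we use induction on the length. By (L2) and (L3), it suffices to treat a path that leaves $u$ at its first step and returns only at its last. Since the nodes form a tree, this path has the form

$$L@u\to M@v\to\cdots\to M'@v\to L'@u$$

for a neighbour $v$ of $u$. By induction, $\neg M\vee M'\in\Delta_v$. If $v$ is an $i$-child of $u$, then $L\leadsto_iM$ and $\neg L'\leadsto_i\neg M'$, so (C1) gives $\neg L\vee L'\in\Delta_u$. If $u$ is an $i$-child of $v$, then $\neg M\leadsto_i\neg L$ and $M'\leadsto_iL'$, so (C2) gives the same conclusion.

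For item 2, arrows within a node are preserved by (L3). Arrows between nodes are preserved in both directions, because $\leadsto_i$ is closed under both quantifiers. ∎

**Lemma 13 (Amalgamation Lemma).** *Let $\mathcal N_1,\mathcal N_2$ be networks with name sets $A_1,A_2$. Suppose that their only common node is the root $w$ of $\mathcal N_2$. Suppose also that they give $w$ the same label and agree at $w$ on the ground terms over $A=A_1\cap A_2$. Then the union of their trees carries a network over $A_1\cup A_2$ that preserves the labels and truth values of both.*

*Proof.* The union is a skeleton. Its constraints are satisfiable by Lemma 12(1), (L4) and Lemma 2(1). By Lemma 2(2), it remains to exclude a path from a literal $L@u$ that is true in one of the networks to a literal $L'@v$ that is false in one of them. Up to exchanging the indices, there are two cases.

*Case 1: both endpoints belong to $\mathcal N_1$.* Each stretch of the path that leaves the tree of $\mathcal N_1$ begins and ends at $w$. Replace it by a single arrow, using Lemma 12(1). Then apply $\forall a$ to the whole path, successively for all $a\in A_2\setminus A_1$. The endpoints do not change. The result is a path in $\mathcal N_1$ from a true literal to a false one, which is impossible.

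*Case 2: $L@u$ is true in $\mathcal N_1$ and $L'@v$ is false in $\mathcal N_2$.* Apply $\exists a$ to the whole path for all $a\in A_1\setminus A$, and then $\forall b$ for all $b\in A_2\setminus A$.

Since $L$ contains no such $b$, the new first term is an existential generalization of $L$. By (L2) it is true at $u$ in $\mathcal N_1$. Since $L'$ contains no such $a$, the new last term is a universal generalization of $L'$. By (L2) it is false at $v$ in $\mathcal N_2$.

All terms on the new path are over $A$. Hence each arrow is a constraint of $\mathcal N_1$ or of $\mathcal N_2$, and the two networks agree whenever the path visits $w$. So truth is preserved along the path, a contradiction. ∎

### 4.3 Quasi-models and the Decision Procedure

An *instance* of a matrix is obtained by substituting names for its free variables. Fix a ground term $L_*$ without parameters.

**Definition 14 (Demands).** In a network over $A$, a node $u$ has the following demands.

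- *Unconditional:* each instance over $A$ of a matrix $\beta$ with $\forall\beta\in\Delta_u$, and each $\widehat{\mathsf K}_i(L_*\vee\neg L_*)$.
- *Conditional:* the matrix $\exists x(h\vee h)$, $\widehat{\mathsf K}_i(h\vee h)$ or $\widehat{\mathsf C}(h\vee h)$, if the type of $u$ contains $\exists x\,h$, $\widehat{\mathsf K}_ih$ or $\widehat{\mathsf C}h$, respectively. This ground term is the *trigger* of the demand.

*Fulfilment* at $u$ is defined recursively:

- A clause is fulfilled if one of its terms is in the type of $u$.
- A sentence is fulfilled if it belongs to $\Delta_u$.
- A conjunction is fulfilled if both conjuncts are.
- $\exists x\,\beta$ is fulfilled if some $\beta[a/x]$ with $a\in A$ is.
- $\widehat{\mathsf K}_i\beta$ is fulfilled if $\beta$ is fulfilled at an $i$-child of $u$.
- $\widehat{\mathsf C}\beta$ is fulfilled if $\beta$ is fulfilled at $u$ or at a descendant of $u$.

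Fulfilment persists when nodes and names are added. Each demand mentions at most $k$ parameters.

**Definition 15 (Quasi-model).** A set $\mathcal Q$ of labels is a quasi-model if the following holds. For every one-node network with its label in $\mathcal Q$ and at most $k$ parameters, each demand of the node is fulfilled in some extension whose labels lie in $\mathcal Q$.

The type in this definition is arbitrary, subject only to the label. In the next lemma it need not be realized anywhere in $\mathcal M$.

**Lemma 16 (Existence Lemma).** *For every model $\mathcal M$ of the class, $\{\Delta(X):\emptyset\ne X\subseteq W\}$ is a quasi-model.*

*Proof.* Take a one-node network with node $o$, label $\Delta=\Delta(X)$, name set $A$ and type $\tau$. Let $\delta$ be one of its demands.

A *point* is a pair $(w,\nu)$, where $w\in X$ and $\nu$ assigns objects to the parameters. Choose a finite nonempty set $F$ of points such that:

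- (a) every clause over $A$ outside $\Delta$ is false at some point of $F$;
- (b) the set $X_0$ of worlds occurring in $F$ satisfies $\Delta(X_0)=\Delta$.

This is possible because, up to permutations, there are only finitely many clauses and sentences to refute. Let $F'$ be the set of points of $F$ at which $\delta$ is true. If $\delta$ is unconditional, then $F'=F$.

Let $\delta_N$ result from replacing each matrix operator $\widehat{\mathsf C}$ in $\delta$ by $(\widehat{\mathsf K}_1\cdots\widehat{\mathsf K}_n)^N$, leaving clauses and sentences untouched. If there is such an operator, the class is reflexive, so paths of worlds can be padded with loops. Since $F'$ is finite, we can choose $N$ so that $\delta_N$ is true throughout $F'$.

Unfold $\delta_N$ into a tree, starting at $o$. At a conjunction, unfold both conjuncts at the current node. At $\exists x$, substitute a new parameter. At $\widehat{\mathsf K}_i$, create an $i$-child and continue there. We end with a tree, a name set $B\supseteq A$, and finitely many *requirements*, each a clause or a sentence attached to a node.

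For every $p=(w,\nu)\in F$, choose a map $\pi_p$ from nodes to worlds and an assignment $\nu_p$ such that:

- $\pi_p(o)=w$, and $\pi_p$ sends $i$-edges to pairs in $R_i$;
- $\nu_p$ agrees with $\nu$ on $A$;
- if $p\in F'$, every requirement at a node $u$ is true at $(\pi_p(u),\nu_p)$.

For $p\in F'$ we use the witnesses of $\delta_N$. For the other points seriality suffices.

Label $u$ by $\Delta(\{\pi_p(u):p\in F\})$. By Proposition 10 this gives a skeleton over $B$, and by (b) its root label is $\Delta$. Sentence requirements arise only when $F'=F$, so they belong to the labels of their nodes.

Let $\Phi_\delta$ consist of the constraints of this skeleton and the clause requirements, with one exception. If $\delta$ is conditional with trigger $L_0$, its only requirement is some $M@v$, and we put $L_0@o\to M@v$ in its place.

Each $p\in F$ gives a solution of $\Phi_\delta$: make $L@u$ true iff $L$ is true at $(\pi_p(u),\nu_p)$. Suppose that $\Phi_\delta$ had a path from $L@o$ to $\neg L'@o$ with $L,L'\in\tau$. Then $L\to\neg L'$ would be true throughout $F$, and so would belong to $\Delta$ by (a). But $\tau$ satisfies the clauses of $\Delta$ over $A$.

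Hence, by Lemma 2(2), $\tau$ extends to a solution of $\Phi_\delta$. This solution meets all requirements, since the trigger, if there is one, belongs to $\tau$. The resulting network fulfils $\delta$ at $o$. ∎

**Lemma 17 (Truth Lemma).** *Let $\mathcal N$ be a network whose labels lie in a quasi-model $\mathcal Q$. Then some pointed model of the class, with some assignment, satisfies all subsentences of $\varphi_0$ in the root label and all instances of submatrices of $\varphi_0$ fulfilled at the root.*

*Proof.* Consider a demand of a node $w$. Let $A$ consist of the constants and the parameters of the demand. Restrict the network to $w$ and $A$, and take an extension with labels in $\mathcal Q$ that fulfils the demand. Rename its new parameters so that they are fresh, and attach it at $w$ by Lemma 13.

Repeat this step under a schedule that eventually treats every demand that arises. The union is a labelled tree $W$ with a set $D$ of names, in which all constraints hold and all demands are fulfilled. In particular, every node has an $i$-child for each $i$.

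Take $D$ as the domain, with each name denoting itself. An atom is true at $u$ iff it belongs to the type of $u$. Define $R_i$ as follows.

- For KD, it is the set of $i$-edges.
- For T, S4 and S5, it is the reflexive, the reflexive transitive, or the equivalence closure of that set, respectively.
- For KD45, $uR_iv$ iff $v$ has an incoming $i$-edge and is joined to $u$ by an undirected, possibly empty, path of $i$-edges.

The frame belongs to the class, and every $i$-edge lies in $R_i$.

Say that a ground term or sentence is *recorded* at $u$ if it belongs to the type or label of $u$. We claim that if $\mathsf K_i\chi$ is recorded at $u$ and $uR_iv$, then $\chi$ is recorded at $v$. Along an $i$-edge this follows from the constraints and (C3). For a loop in a reflexive class it follows from (L2) and (L5). This settles KD and T. For S4, $\mathsf K_i\chi$ passes down $i$-edges, and for S5 it passes in both directions, so it reaches $v$. For KD45 it passes in both directions and reaches the parent of $v$. The claim follows.

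By the claim, (L2) and (L5), if $\mathsf C\chi$ is recorded at $u$, then $\chi$ is recorded at every world reachable from $u$.

We now show by induction on the number of operators that a ground term is true at $u$ iff it is recorded there. Atoms and negations are immediate. If $\forall x\,h$, $\mathsf K_ih$ or $\mathsf Ch$ is recorded, it is true by (L2), the two preceding paragraphs and the induction hypothesis. If it is not recorded, its negation triggers a demand, whose fulfilment provides a counterexample.

Finally, we use simultaneous induction on the construction of $\varphi_0$ to show that fulfilled instances of submatrices and recorded subsentences are true. The matrix cases follow from the definition of fulfilment. For a recorded $\forall\beta$, all instances of $\beta$ are demands, and hence are fulfilled. For $\mathsf K_i\varphi$ and $\mathsf C\varphi$, we showed that $\varphi$ is recorded at all the relevant worlds. ∎

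*Proof of the upper bound in Theorem 5.* By (L4) and Lemmas 12(1) and 2(1), every label occurs in a one-node network. So Lemmas 16 and 17 give:

$$\varphi_0\text{ is satisfiable}\iff\text{some quasi-model has a label containing }\varphi_0.$$

By (L1), a label is determined by its sentences and its clauses over the constants and $2k$ fixed parameters. So there are $2^{m^{O(k)}}$ candidates. Each condition in Definitions 8 and 9 mentions $O(k)$ parameters and can be checked in time $m^{O(k)}$.

We compute the largest quasi-model by elimination, as in [17]. Start with all labels, and repeatedly delete a label for which the condition of Definition 15 fails relative to the current set $\mathcal Q$. It remains to test that condition for a given one-node network over $A$ and a demand $\delta$.

Fulfilling $\delta$ uses at most $m$ witnessing names. By restriction and renaming, it suffices to try the $m+1$ name sets $B$ obtained by adding at most $m$ fixed new parameters to $A$.

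Form a graph whose vertices are the one-node networks over $B$ with labels in $\mathcal Q$. Draw an $i$-edge when two vertices, taken as parent and $i$-child, form a network. Networks over $B$ with labels in $\mathcal Q$ are exactly finite trees with an edge-preserving map into this graph.

A suitable extension over $B$ therefore exists iff $\delta$ is fulfilled in the graph at a vertex extending the given one. Here we read $\widehat{\mathsf K}_i$ by $i$-edges and $\widehat{\mathsf C}$ by reachability. The graph has $2^{m^{O(k)}}$ vertices, and we evaluate $m^{O(k)}$ instances of submatrices on it. The total time is $2^{m^{O(k)}}$. ∎

### 4.4 A Tractable Case

Call a sentence *flat* if it has the form $\mathsf C\forall\beta\wedge\beta_0$, where $\beta_0$ is closed and neither matrix uses the production $\beta::=\varphi$. It describes particular facts against a background of commonly known laws. A global reading of categorical premises is also used by Protin [18]. For flat sentences a single label suffices.

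**Theorem 18.** *Over T, S4 and S5, satisfiability of flat sentences is decidable in time $m^{O(k)}$, and so in polynomial time for each fixed width.*

*Proof.* Let $\ell$ be the number of ground terms over the constants and $k+m$ parameters, and put $N=4\ell^2+1$. We compute a set $\Delta$ of clauses, initially empty.

Let $A$ range over the name sets with at most $k$ parameters, up to renaming. Let $\delta$ range over the instances of $\beta$ over $A$, the matrices $\widehat{\mathsf K}_i(L_*\vee\neg L_*)$, and the conditional demands of all possible triggers over $A$. Define $\Phi_\delta$ as in Lemma 16, using this $N$ and putting $\Delta$ at every node. Define $\Phi_{\beta_0}$ likewise, treating $\beta_0$ as unconditional.

Alternate the following steps until nothing changes.

1. Close $\Delta$ under (L1)–(L3), and under (C1) and (C2) with $\Delta'=\Delta$.
2. Add each clause $L\to L'$ over $A$ for which $\Phi_\delta$ has a path from $L@o$ to $L'@o$.

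Accept iff all $\Phi_\delta$ and $\Phi_{\beta_0}$ are satisfiable. This takes time $m^{O(k)}$.

Suppose that the procedure accepts. Then (L4) holds, since a violation could be renamed into one of the sets $A$. Adding $\forall\beta$, $\mathsf C\forall\beta$ and all $\mathsf K_i\mathsf C\forall\beta$ to $\Delta$ gives a label compatible with itself. By step 2 and Lemma 2(2), this label alone forms a quasi-model. Lemma 17, applied to a solution of $\Phi_{\beta_0}$, gives a model.

Conversely, take a model generated by a world that satisfies the sentence. We show that $\Delta\subseteq\Delta(W)$ throughout the procedure. Step 1 preserves this, because $\Delta(W)\rhd_i\Delta(W)$ by reflexivity and Proposition 10.

For step 2, take a type over $A$ that is realized in the model. As in Lemma 16, it extends to a solution of $\Phi_\delta$ if $N$ is replaced by a sufficiently large $N'$. We show that $N$ is already enough.

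Let $B$ be the name set of $\Phi_\delta$. Let $Z$ relate two types over $B$ if they occur at the ends of a solution for a chain with edges $1,\dots,n$. By (L2) and (L3), $L\leadsto_iM$ implies $L\to M\in\Delta$. So $Z$ is reflexive on the types that satisfy $\Delta$, and its powers increase.

By Lemma 2, each power of $Z$ is defined by binary clauses on $2\ell$ or fewer literals. Each strict increase invalidates one of at most $4\ell^2$ clauses, and once two consecutive powers agree, all later ones do. Hence $Z^{N'}=Z^N$ for $N'\ge N$. The interiors of the chains carry no requirements, so we can shorten them.

Thus every realized type extends to a solution of $\Phi_\delta$. Step 2 therefore adds only clauses of $\Delta(W)$, and every $\Phi_\delta$ remains satisfiable. The same argument at the generating world shows that $\Phi_{\beta_0}$ is satisfiable. ∎

## 5 Lower Bounds and Undecidability

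### 5.1 Hardness

We complete the proof of Theorem 5. The idea is that universal sentences can act as atoms in Horn rules, even though our clauses have only two terms.

A *rule system* uses atoms $H(\bar s)$ whose arguments are variables or the constants $0,1$. Its variables range universally over $\{0,1\}$. It consists of rules of the four forms in the table below, required at all worlds reachable from a root. It also has facts, required at the root. A fact is an atom or a negated nullary atom.

Give each predicate an extra place, and write $H[z]$ for the atom $H$ with $z$ in that place. Let $U$ be a new unary predicate, and put $H^\circ=\forall z(H[z]\to Uz)$. We translate the rules as follows, using new variables $z,y,y_j$.

| Rule | Translation |
|---|---|
| $H_1\wedge\dots\wedge H_r\to H$ | $\forall\,\exists\bar y\,\big((H[z]\to H_1[y_1])\wedge\bigwedge_{j<r}(Uy_j\to H_{j+1}[y_{j+1}])\wedge(Uy_r\to Uz)\big)$ |
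| $H_1\to\mathsf K_iH$ | $\forall\,\exists y\,\big((\widehat{\mathsf K}_iH[z]\to H_1[y])\wedge(Uy\to\mathsf K_iUz)\big)$ |
| $\widehat{\mathsf K}_iH_1\to H$ | $\forall\,\exists y\,\big((H[z]\to\mathsf K_iH_1[y])\wedge(\widehat{\mathsf K}_iUy\to Uz)\big)$ |
| $\widehat{\mathsf K}_iH$, with $H$ nullary | $\widehat{\mathsf K}_iH^\circ$ |

Prefix each translated rule with $\mathsf C$. Translate a fact $H$ by $\forall(H[z]\to Uz)$, and a fact $\neg H$ by $\exists z(H[z]\wedge\neg Uz)$. The conjunction of these sentences is admissible for all five classes.

**Lemma 19.** *A rule system and its translation are satisfiable on the same pointed frames.*

*Proof.* Following the displayed implications from left to right shows that each translation implies its rule, with every atom $H$ read as $H^\circ$. This gives one direction.

Conversely, take a model of the system. Use the domain $\{0,1,2\}$, and let $U$ be $\{1\}$ everywhere. In the original argument places, treat $2$ as $0$. Make $H[0]$ false and $H[1]$ true, and make $H[2]$ true exactly where $H$ is false. Then $H^\circ$ is equivalent to $H$, which settles the facts and the fourth form.

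For the first three forms we choose witnesses. If $z\in\{0,1\}$, let all witnesses be $z$. If $z=2$ and the consequent of the rule is true, let them be $0$. Otherwise the antecedent is false. In the second and third forms, take $y=2$. In the first, pick a false $H_j$, and take $y_j=2$, all earlier witnesses $1$, and all later ones $0$. In each case all the displayed implications hold. ∎

*Proof of the lower bounds in Theorem 5.* Alternating exponential space equals 2ExpTime [6]. Take an alternating machine that always halts and uses at most $2^q$ cells, with $q$ polynomial in the input length. Every configuration has successors $d=0,1$, and a halting configuration is its own successor.

A cell content $s$ records a tape symbol and, if the head is there, the state. In successor $d$, the content of a cell is a function $f_d(s_1,s_2,s_3)$ of the old contents of its left neighbour, itself and its right neighbour. We treat the tape as cyclic.

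Positions $j$ are $q$-tuples of bits. The pairs $(j,j+1)$ are covered by the patterns $(\bar x01^r,\bar x10^r)$ for $r<q$, together with $(1^q,0^q)$. For $e\in\{1,2\}$, $e'=3-e$, $d\in\{0,1\}$ and all cell contents, take the rules

$$\begin{gathered}
\widehat{\mathsf K}_e\mathit{Move}^e_d,\qquad \mathit{Cell}^e_s(j)\to\mathsf K_e\mathit{Mid}^e_s(j),\\
\mathit{Cell}^e_s(j)\to\mathsf K_e\mathit{Left}^e_s(j+1),\qquad \mathit{Cell}^e_s(j+1)\to\mathsf K_e\mathit{Right}^e_s(j),\\
\mathit{Move}^e_d\wedge\mathit{Left}^e_{s_1}(j)\wedge\mathit{Mid}^e_{s_2}(j)\wedge\mathit{Right}^e_{s_3}(j)\to\mathit{Cell}^{e'}_{f_d(s_1,s_2,s_3)}(j),\\
\mathit{Move}^e_d\wedge\mathit{Acc}^{e'}\to\mathit{Good}^e_d,\qquad\widehat{\mathsf K}_e\mathit{Good}^e_d\to\mathit{Win}^e_d .
\end{gathered}$$

Depending on the state recorded in $s$, add:

- $\mathit{Cell}^e_s(j)\to\mathit{Acc}^e$, if it is accepting;
- $\mathit{Cell}^e_s(j)\wedge\mathit{Win}^e_d\to\mathit{Acc}^e$, if it is existential;
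- $\mathit{Cell}^e_s(j)\wedge\mathit{Win}^e_0\wedge\mathit{Win}^e_1\to\mathit{Acc}^e$, if it is universal.

The facts are $\neg\mathit{Acc}^1$ and a description of the initial configuration by $\mathit{Cell}^1$-atoms. The blank part of the tape needs only $O(q)$ patterns, so the system has polynomial size.

Suppose that the machine accepts, and take any model of the rules. If a reachable world satisfies the $\mathit{Cell}^e$-atoms of a configuration, then for each $d$ it has an $e$-successor satisfying $\mathit{Move}^e_d$ and the $\mathit{Cell}^{e'}$-atoms of successor $d$. By induction on accepting computation trees, the world satisfies $\mathit{Acc}^e$ whenever that configuration leads to acceptance. This contradicts the facts.

Suppose that the machine rejects. Take the binary strings as worlds, and let $c_u$ be the configuration reached by the choices $u$. Put $e(u)=1$ if $u$ has even length, and $e(u)=2$ otherwise. The equivalence classes of $R_e$ are the sets $\{u,u0,u1\}$ with $e(u)=e$, together with the root alone for $e=2$. Any further agents have the identity relation.

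For each $u$, with $e=e(u)$, interpret the atoms as follows.

- $\mathit{Cell}^e$ describes $c_u$ at $u$.
- $\mathit{Left}^e$, $\mathit{Mid}^e$ and $\mathit{Right}^e$ describe $c_u$, with the respective shifts, throughout $\{u,u0,u1\}$.
- $\mathit{Move}^e_d$ holds at $ud$.
- $\mathit{Acc}^e$ holds at $u$ iff $c_u$ leads to acceptance.
- $\mathit{Good}^e_d$ holds at $ud$ iff $c_{ud}$ leads to acceptance.

In addition, both atoms $\mathit{Move}^2_d$ hold at the root, and $\mathit{Win}^e_d$ holds exactly where $\widehat{\mathsf K}_e\mathit{Good}^e_d$ does. Everything else is false. The extra atoms at the root trigger no rule, since $\mathit{Mid}^2$ and $\mathit{Acc}^1$ are false there. So this is an S5 model of the system.

Every S5 model belongs to all five classes, so Lemma 19 gives 2ExpTime-hardness for each of them.

For a polynomial-space machine, put the positions into the predicate names. All atoms of the system are then nullary, and the translation has width $5$. Alternating polynomial space equals ExpTime [6], which gives the second bound. ∎

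### 5.2 Limits of Decidability

The matrix grammar cannot be closed under $\forall x$, because Krom sentences with prefix $\forall\forall\exists\forall$ are already classically undecidable [1]. The next theorem treats five other restrictions.

**Theorem 20.** *Each of the following changes makes satisfiability undecidable.*

1. *Over any of the five classes, allowing matrices $f(g_1,\dots,g_r)$ for any one truth function $f$ not definable by a 2-CNF.*
2. *Over any of the five classes, closing sentences under disjunction.*
3. *With three agents, dropping seriality from KD or from KD45.*
4. *With two agents, allowing $\mathsf C$ inside terms over KD or KD45.*
5. *Over any of the five classes, allowing the single extra conjunct $\forall x\exists y\,\mathsf K_1(Px\to Qy)$.*

*Proof.* For items 1–4 we reduce from classical first-order satisfiability. Put a sentence in negation normal form, and give each subformula a new predicate that implies it. This gives an equisatisfiable set of modality-free sentences of the forms $\forall(g\vee h)$ and $\forall\bar x(g_1\vee g_2\vee g_3)$.

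We replace each ternary clause by a sentence with fresh predicates that implies it. For the converse, we put a classical model at every world of a fixed frame and interpret the fresh predicates suitably.

*Item 1.* This is a familiar argument about non-bijunctive relations; compare [19]. There is a tuple $\bar b$ that falsifies $f$ but satisfies every clause of at most two literals implied by $f$. Choose a minimal set $J$ of positions on which no satisfying tuple agrees with $\bar b$. Then $|J|\ge3$.

By permuting and negating arguments, assume that $\bar b=\bar0$ and $\{1,2,3\}\subseteq J$. Use

$$\forall f(P_1\bar x,\dots,P_r\bar x)\ \wedge\bigwedge_{j\le3}\forall(P_j\bar x\to g_j)\ \wedge\bigwedge_{j\in J,\ j>3}\forall\neg P_j\bar x .$$

This implies the ternary clause. By minimality, for each $j\in J$ some satisfying tuple has its only $1$ within $J$ at position $j$. For each value of $\bar x$, choose a true $g_j$ and interpret the new predicates by the corresponding tuple. One reflexive world suffices.

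*Item 2.* Use

$$\forall(g_1\vee\widehat{\mathsf K}_1P\bar x)\ \wedge\bigwedge_{j=2,3}\forall(\widehat{\mathsf K}_1P_j\bar x\to g_j)\ \wedge\ \mathsf K_1\big(\forall(P\bar x\to P_2\bar x)\vee\forall(P\bar x\to P_3\bar x)\big).$$

If $g_1$ fails, some successor satisfies $P\bar x$, and hence $P_2\bar x$ or $P_3\bar x$. So $g_2$ or $g_3$ holds. For the converse, take two worlds $w_2,w_3$ with universal relations. At $w_j$, give $P$ and $P_j$ the extension of $g_j$, and leave the other new predicate empty.

*Item 3.* With a new nullary predicate $p$, replace the last conjunct of item 2 by

$$\mathsf K_1\Big((\widehat{\mathsf K}_2p\vee\widehat{\mathsf K}_3p)\wedge\bigwedge_{j=2,3}\big(\forall(P\bar x\to\mathsf K_jP\bar x)\wedge\forall(\widehat{\mathsf K}_jP\bar x\to P_j\bar x)\big)\Big).$$

At a world with a $j$-successor, the two clauses for $j$ give $\forall(P\bar x\to P_j\bar x)$. So the new conjunct implies the old one. For the converse, modify the preceding model by making $p$ true and putting $R_j=\{(w_j,w_j)\}$ for $j=2,3$. All relations are transitive and Euclidean.

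*Item 4.* Use

$$\forall(g_3\vee\widehat{\mathsf C}P\bar x)\ \wedge\ \forall\neg P\bar x\ \wedge\bigwedge_{j=1,2}\forall(\widehat{\mathsf K}_j\widehat{\mathsf C}P\bar x\to g_j).$$

If $g_3$ fails, a nonempty path leads to $P\bar x$. Its first edge belongs to some agent $j$, so $g_j$ holds. For the converse, take worlds $w_0,w_1,w_2$ with $w_0R_jw_j$ for $j=1,2$, and loops for both agents at $w_1$ and $w_2$. This is a KD45 frame. Let $P$ be empty at $w_0$ and have the extension of $g_j$ at $w_j$.

*Item 5.* We reduce from the halting problem for two-counter machines started at zero [15]. Write $\mathit{Next}(x,y)$ for $\mathsf K_1(Px\to Qy)$. For atoms $g,h$, the $\mathsf L_{EM}$-sentence

$$\forall\Big((g\to\mathsf K_1g)\wedge\widehat{\mathsf K}_1\big((g\to Px)\wedge(Qy\to h)\big)\wedge(\widehat{\mathsf K}_1h\to h)\Big)\tag{$*$}$$

implies the universal closure of $\mathit{Next}(x,y)\wedge g\to h$.

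Use a binary predicate $S_t$ for each machine state $t$. Encode a transition from $t$ to $t'$ on the first counter as follows.

- An increment is $(*)$ with $g=S_t(x,z)$ and $h=S_{t'}(y,z)$.
- A decrement is $(*)$ with $g=S_t(y,z)$ and $h=S_{t'}(x,z)$.
- A successful zero test is $\forall(S_t(0,z)\to S_{t'}(0,z))$.

Treat the second counter symmetrically. Add $S_{\mathrm{start}}(0,0)$ and $\forall\neg S_{\mathrm{halt}}(x,z)$.

In any model, the extra conjunct supplies objects $a_0=0,a_1,\dots$ with $\mathit{Next}(a_r,a_{r+1})$. By induction, each reachable configuration $(t,r,s)$ gives $S_t(a_r,a_s)$. So the machine does not halt.

Conversely, suppose that it does not halt. Take $W=D=\mathbb N$ with universal relations, and let the $S_t$ rigidly describe the reachable configurations. At world $r$, put $P=\{r\}$ and $Q=\{r+1\}$. Then $\mathit{Next}$ is the successor relation.

Only the middle conjunct of $(*)$ needs checking. If $g$ is false, choose a world where $Qy$ is false. If $g$ is true, choose the world $x$. There $Px$ holds, and $Qy$ implies $y=x+1$, and hence $h$. ∎

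Thus a truth function on terms can be added to the matrix grammar without losing decidability exactly when it is definable by binary clauses.

## 6 Conclusions and future work

Over the standard classes of epistemic models, the syllogistic stays decidable when its terms contain relations of any arity, arbitrary quantifier strings and common knowledge. The reason is that a conflict between binary clauses is a single path, and quantifying along this path removes the objects that two pieces of a model do not share. The same argument extends Maslov's theorem to multi-agent first-order epistemic logic.

Several questions remain. Our 2ExpTime lower bound uses shared witnesses, so the exact complexity of $\mathsf L_{PES}$ itself is not settled here. We have not treated finite satisfiability or varying domains. Finally, (L2), (L3), (C1) and (C2) already resemble syllogistic rules. It would be worthwhile to turn them into a complete proof system for $\mathsf L_{PES}$ that extends the systems of [13].
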